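\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\op}{\operatorname{op}}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{I}}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Sharp thresholds of the Umeyama algorithm for matching correlated Gaussian geometric models in the high-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much noise the Umeyama algorithm tolerates when it matches $n$ standard Gaussian points in $\mathbb R^d$ to a permuted copy with noise level $\sigma$, given only the two Gram matrices or the two distance matrices. The algorithm maximizes over permutations and over all signs of the eigenvectors. Gong and Li \cite{GL24} proved exact recovery for $5\le d=O(\log n)$ and $\sigma=o(d^{-3}n^{-2/d})$, and asked whether the restriction on $d$ is a real barrier. We show that whenever $d/\log n\to\infty$, with no upper bound on $d$, the sharp thresholds for exact and almost exact recovery are
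\[
\sigma^2=\frac{4}{\pi^3\log n}\qquad\text{and}\qquad\sigma^2=\frac{8}{\pi^3\log n}\,.
\]
Neither depends on $d$. Above the second threshold only $o(n)$ points are matched correctly, however the signs are chosen. At both thresholds, most eigenvectors are already nearly orthogonal to their counterparts. These results concern the accuracy of the estimator: in this regime the search over signs takes superpolynomial time.
\end{abstract}

\section{Introduction}

Let $X,Z\in\mathbb R^{n\times d}$ be independent matrices with i.i.d.\ standard normal entries, let $\Pi^*$ be an unknown member of the set $\mathfrak S_n$ of permutation matrices, and for $\sigma>0$ put
\begin{equation}
Y=\Pi^*X+\sigma Z\,.
\end{equation}
The task is to find $\Pi^*$. In the \emph{dot-product model} one is given $A=XX^\top$ and $B=YY^\top$. In the \emph{distance model} one is given the matrices $\widehat A$ and $\widehat B$ of pairwise distances between the rows of $X$ and of $Y$.

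We study the Umeyama algorithm \cite{Umeyama88} in the form used in \cite{WWXY22,GL24}. Let $r$ be the common rank of its two inputs, so that $r=n\wedge d$ in the dot-product model. Let $U=[u_1,\ldots,u_r]$ and $V=[v_1,\ldots,v_r]$ hold unit eigenvectors for the nonzero eigenvalues of the inputs, in decreasing order. Let $\mathcal S_r$ be the set of $r\times r$ diagonal sign matrices. For each $\Psi\in\mathcal S_r$ the algorithm solves the linear assignment problem
\begin{equation}\label{eq-alg}
\widehat\Pi(\Psi)\in\arg\max_{\Pi\in\mathfrak S_n}\langle\Pi U\Psi,V\rangle\,.
\end{equation}
Its output $\widehat\Pi_{\operatorname{Umeyama}}$ is the solution with the largest value. Ties may be broken arbitrarily.

For $5\le d=O(\log n)$, Gong and Li \cite{GL24} proved almost exact recovery when $\sigma=o(d^{-3}n^{-1/d})$ and exact recovery when $\sigma=o(d^{-3}n^{-2/d})$. They noted that the proofs extend to $d\le n^\delta$ for a small $\delta>0$. For $d\gg\log n$ both conditions become $\sigma=o(d^{-3})$. Remark~1.5 of their revised version asks whether the algorithm itself is limited to $d=O(\log n)$. We find the exact extent to which their noise conditions can be relaxed for $d\gg\log n$. Write $\ov(\Pi)=\langle\Pi,\Pi^*\rangle/n$ for the fraction of correctly matched points.

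\begin{thm}[Almost exact recovery]\label{thm-almost}
Consider the dot-product model with $d/\log n\to\infty$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\sigma^2\log n\le 8/\pi^3-\epsilon$, then $\ov(\widehat\Pi_{\operatorname{Umeyama}})\to1$ in probability.
\item[(ii)] If $\sigma^2\log n\ge 8/\pi^3+\epsilon$, then $\max_{\Psi\in\mathcal S_r}\ov(\widehat\Pi(\Psi))\to0$ in probability.
\end{enumerate}
\end{thm}

\begin{thm}[Exact recovery]\label{thm-exact}
Consider the dot-product model with $d/\log n\to\infty$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\sigma^2\log n\le 4/\pi^3-\epsilon$, then $\Pb(\widehat\Pi_{\operatorname{Umeyama}}=\Pi^*)\to1$.
\item[(ii)] If $\sigma^2\log n\ge 4/\pi^3+\epsilon$, then $\Pb(\widehat\Pi_{\operatorname{Umeyama}}=\Pi^*)\to0$.
\end{enumerate}
\end{thm}

\begin{remark}
The ratio $d/\log n$ may grow arbitrarily slowly. Arguing by contradiction along a sequence, we get for each $\epsilon$ a constant $C$ with the following property. For $n\ge C$ and $d\ge C\log n$, all four conclusions hold with probability at least $1-\epsilon$, the overlaps being within $\epsilon$ of their limits. The choice $d=\lceil C\log n\rceil$ lies in the range of \cite{GL24}, where the algorithm runs in polynomial time. There the transition occurs at $\sigma\asymp d^{-1/2}$. In particular, the factor $d^{-3}$ in their theorems cannot be replaced by $d^{-a}$ for any $a<1/2$.
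\end{remark}

\begin{remark}\label{rmk-goe}
Fix $n$ and $\sigma$ and let $d\to\infty$. After centering and scaling, $(A,B)$ converges to a pair of GOE matrices with correlation $(1+\sigma^2)^{-1}$, up to the permutation. The convergence holds in total variation by Prokhorov's local limit theorem, since $(A,B)$ has a density for $d\ge2n$. Hence both theorems carry over to the Gaussian Wigner model $B=\Pi^*A\Pi^{*\top}+\sigma_{\mathrm W}Z$, with $A,Z$ independent GOE matrices. The thresholds are $\sigma_{\mathrm W}^2\log n=8/\pi^3$ for exact recovery and $16/\pi^3$ for almost exact recovery.
\end{remark}

For the distance model we follow \cite{GL24}. With $\mathbf F=\frac1n\mathbf 1\mathbf 1^\top$ and $\circ$ the entrywise product, the inputs are $\widetilde A=-\frac12(\Id-\mathbf F)(\widehat A\circ\widehat A)(\Id-\mathbf F)$ and the matrix $\widetilde B$ built in the same way from $\widehat B$. Their rank is $r=(n-1)\wedge d$.

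\begin{thm}[Recovery in the distance model]\label{thm-distance}
If $d/\log n\to\infty$, then all statements of Theorems~\ref{thm-almost} and \ref{thm-exact} hold for the input $(\widetilde A,\widetilde B)$.
\end{thm}

\subsection{Backgrounds and related works}

Wang, Wu, Xu and Yolou \cite{WWXY22} found the information thresholds of these models for $d=o(\log n)$ and tested the Umeyama algorithm numerically. Its rigorous analysis in \cite{GL24} is the work closest to ours. High dimensions were considered in \cite{EGMM24} and by Niu, Schramm and Xu \cite{NSX26}. For $d\gg\log n$ the latter show that exact recovery is possible when $\sigma^2\le c\min\{d/\log n,\sqrt{n/\log n}\}$. They also achieve it in polynomial time, by counting trees, when $\sigma$ is below an explicit constant and $d\ge(\log n)^C$. Our lower bounds therefore show that the Umeyama estimator is far from optimal in high dimensions, even with an exhaustive search over signs. For unweighted geometric graphs see \cite{HJLL26}.

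When $X$ and $Y$ themselves are observed and $d\gg\log n$, almost exact and exact recovery occur at squared signal-to-noise ratios $2\log n$ and $4\log n$ \cite{DCK19,DCK20}. Related results are in \cite{KNW22,WYFM26}. The same two numbers appear in our proof, for a score matrix with a different dependence structure and with signs fitted to the data.

In the Wigner model, Ganassali, Lelarge and Massouli\'e \cite{GLM22} located the transition for matching by the top eigenvector at $\sigma_{\mathrm W}\approx n^{-7/6}$. Fan, Mao, Wu and Xu \cite{FMWX23} pointed out that $u_k$ and $v_k$ decorrelate at polynomially small noise. This led them to an efficient method which uses all pairs $(u_k,v_l)$ and succeeds for $\sigma_{\mathrm W}\le c/\log n$. By Remark~\ref{rmk-goe}, the pairs with $k=l$ suffice up to $\sigma_{\mathrm W}\asymp(\log n)^{-1/2}$ if the signs are optimized.

The argument of \cite{GL24} shows that every $u_k$ is close to $\pm v_k$. At our thresholds $\langle u_k,v_k\rangle$ is typically of order $(r\sigma^2)^{-1/2}=o(1)$, and the signal is the sum
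\[
\sum_{k\le r}|\langle u_k,v_k\rangle|\approx 4\pi^{-3/2}\sqrt r/\sigma\,.
\]
The thresholds are the points where this sum equals $\sqrt{2r\log n}$ and $\sqrt{4r\log n}$.

For symmetric $r\times r$ matrices, Gaussian limits of overlaps with a Cauchy variance profile are due to Benigni \cite{Benigni20}, and joint normality to Marcinek and Yau \cite{MY22}. Both build on the eigenvector moment flow of \cite{BY17}. See also \cite{BBP18} for mean squared overlaps. We need rectangular matrices of every aspect ratio, with $r\sigma^2$ growing arbitrarily slowly, and we give a direct proof by approximate rotation invariance. Loop equations, Schur complements and the minor formula for eigenvectors are used in their standard ways. Lemma~\ref{lem-laplace} is a Haar-to-Gaussian comparison in the spirit of \cite{Tropp12}. Lemma~\ref{lem-small} borrows the use of two opposite rotations from Pfister's proof of the Mermin--Wagner theorem \cite{Pfister81}.

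\subsection{Notations}

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|$ for the Euclidean norm. The Frobenius, operator and nuclear norms are $\|\cdot\|_{\Fop}$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$. The symmetric and antisymmetric parts of a matrix $K$ are $K_{\mathrm s}$ and $K_{\mathrm a}$, and scalars are identified with multiples of the identity. The number of points moved by $\Pi$ is $\ell(\Pi)$. The symbols $O_P$ and $o_P$ have their usual meaning in probability, and refer to the operator norm when applied to matrices. ``With high probability'' means with probability $1-o(1)$.

\section{Proofs of the main theorems}

We take $\Pi^*=\Id$ and rescale $Y$ so that
\[
Y=\rho X+\sqrt t\,Z,\qquad t=\frac{\sigma^2}{1+\sigma^2},\qquad\rho=\sqrt{1-t}\,.
\]
Then $X-\rho Y$ is independent of $Y$ and has i.i.d.\ $\mathcal N(0,t)$ entries. Set
\[
p=n\vee d,\qquad\gamma=r/p,\qquad L=rt,\qquad\tau=\sqrt{2r\log n}=o(r)\,.
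\]
By passing to subsequences we may assume that $\gamma$, $L$ and $t\log n$ converge in $[0,\infty]$. The limit of $t\log n$, which is also that of $\sigma^2\log n$, is denoted by $s_*$. We work in the dot-product model and explain the changes for the distance model at the ends of Subsections~\ref{sec-almost} and \ref{sec-exact}.

Two concentration results are used. First, the singular values of a standard Gaussian $p\times r$ matrix lie in $[\sqrt p-\sqrt r-x,\sqrt p+\sqrt r+x]$ with probability at least $1-2e^{-x^2/2}$ \cite{DS01}. Second, on either component of the orthogonal group $O(n)$, a function that is $1$-Lipschitz for $\|\cdot\|_{\Fop}$ deviates from its Haar mean by more than $x$ with probability at most $2e^{-cnx^2}$ \cite{Meckes19}.

\subsection{Comparison between left singular vectors}

Write $X=U\Lambda Q^\top$ and $Y=V\Sigma R^\top$, where $\Sigma=\diag(s_1\ge\dots\ge s_r)$. Each pair of singular vectors is given an independent uniform sign. Define
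\[
M=U^\top V,\qquad T=\sum_{k}|M_{kk}|,\qquad N(x)=\#\{k:|M_{kk}|\le x\},
\]
and let $\Psi_0=\diag(\psi_k)$ with $\psi_k=\operatorname{sgn}M_{kk}$.

\begin{proposition}\label{prop-overlap}
\begin{enumerate}
\item[(a)] For all $t\in(0,1)$ we have $\Eb T\le C\sqrt{r/t}$.
\item[(b)] If $t\to0$ and $L\to\infty$, then
\[
T=(4\pi^{-3/2}+o_P(1))\sqrt{r/t},\qquad\tr\big((\Psi_0M)^2\big)=o_P(r),
\]
and $N(x_n)=o_P(r)$ whenever $x_n=o(L^{-1/2})$.
\item[(c)] If $L=O(1)$, then $N(x_n)=o_P(r)$ whenever $x_n=o(1)$.
\end{enumerate}
\end{proposition}

Taking $x_n=(\log n/r)^{1/4}$ in (c), we obtain in all cases, including $s_*\in\{0,\infty\}$,
\begin{equation}\label{eq-T}
T/\tau\longrightarrow\sqrt{8/(\pi^3s_*)}\quad\text{in probability.}
\end{equation}

We prepare the proof with four lemmas. Normalize the eigenvalues as $\lambda_k=(\Lambda_{kk}^2-p-r)/\sqrt{pr}$ and $\mu_k=(s_k^2-p-r)/\sqrt{pr}$, and put
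\[
G(\zeta)=\Big(\frac{YY^\top-p-r}{\sqrt{pr}}-\zeta\Big)^{-1},\qquad m(\zeta)=\frac1r\sum_{k\le r}\frac1{\mu_k-\zeta},\qquad h(\zeta)=1+\gamma+\sqrt\gamma\,\zeta\,.
\]
For $|E|<2$ we have $h(E)\ge1-E^2/4$, and we define
\[
m_0(E)=\frac{-E-2\sqrt\gamma+\ii\sqrt{4-E^2}}{2h(E)},\qquad\varrho(E)=\frac{\Im m_0(E)}\pi\,.
\]
The function $\varrho$ is the rescaled Marchenko--Pastur probability density. In statements about limits, $\gamma$ is replaced by its limit. The kernel $P_\eta(x)=\eta/(x^2+\eta^2)$ satisfies
\begin{equation}\label{eq-kernel}
P_\eta(x)\le2(\eta/\eta')P_{\eta'}(x)\quad\text{for }|x|\ge\eta'.
\end{equation}

All random indices below are chosen independently of $(X,Y)$. Call a random index $j\in[r]$ \emph{spread} if $\max_k\Pb(j=k)=O(1/r)$. For such $j$ and $1\le k=o(r)$,
\begin{equation}\label{eq-gaps}
s_{j-k}-s_{j+k}=O_P(k/\sqrt r),\qquad\lambda_j-\mu_j=O_P(\sqrt{t/r})\,.
\end{equation}
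The first bound follows by telescoping from $\Eb(s_1-s_r)=O(\sqrt r)$. For the second, a singular value is a $1$-Lipschitz function of the matrix, so its Hermite expansion gives $\Eb(\Lambda_{jj}-s_j)^2\le2(1-\rho)\le2t$.

\begin{lemma}\label{lem-local}
Let $\eta\to0$ and $r\eta\to\infty$. Then $\Eb|m(E+\ii\eta)-m_0(E)|\to0$ uniformly on compact subsets of $(-2,2)$, and the empirical law of $(\mu_k)$ converges to $\varrho$ in probability. If $j$ is spread, then $1/(4-\mu_j^2)_+=O_P(1)$ and $m(\mu_j+\ii\eta)=m_0(\mu_j)+o_P(1)$.
\end{lemma}
\begin{proof}
The variables $x_k=s_k^2$ have joint density proportional to
\[
\prod_kx_k^{(p-r-1)/2}e^{-x_k/2}\prod_{k<l}|x_k-x_l|\,.
\]
Let $\zeta=E+\ii\eta$ and $z=ph(\zeta)$, so that $\sum_k(x_k-z)^{-1}=\sqrt\gamma\,m$. Put $\Phi=hm^2+(\zeta+2\sqrt\gamma)m+1$. Integration by parts along the vector field $(x_k/(x_k-z))_k$ gives
\[
\Eb\Big[\Big(\Phi+\frac{hm'+\sqrt\gamma\,m}r\Big)\overline\Phi\Big]=\frac2r\,\Eb\sum_k\frac{x_k}{x_k-z}\,\partial_{x_k}\overline\Phi\,.
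\]
Now $|m'|\le\frac1r\sum_k|\mu_k-\zeta|^{-2}=\Im m/\eta$ and $|x_k/(x_k-z)|\le C/(\sqrt\gamma\,\eta)$. Therefore
\[
\Eb|\Phi|^2\le\frac{C\,\Eb|m\Phi|}{r\eta}+\frac{C\,\Eb(1+|m|)^2}{(r\eta)^2}\,.
\]
On a compact subset of $(-2,2)$ we have $|m|^2\le C(1+|\Phi|)$, and hence $\Eb|\Phi|^2\to0$. As a polynomial in $m$, $\Phi$ has discriminant $\zeta^2-4$, and its roots are $m_0(E)+o(1)$ and $\overline{m_0(E)}+o(1)$. Since $\Im m>0$, the distance from $m$ to the second root is bounded below. This proves the first claim. As $\varrho$ has mass one on $(-2,2)$, convergence of the empirical law and the bound on $1/(4-\mu_j^2)_+$ follow.

Finally, suppose that $\mu_k$ lies in a fixed compact subset of $(-2,2)$ and $|m(\mu_k+\ii\eta)-m_0(\mu_k)|>\epsilon$. By $|m'|\le\Im m/\eta$, we then have $|m(E+\ii\eta)-m_0(E)|>\epsilon/2$ for $|E-\mu_k|\le c\eta$. The fraction of such $k$ is thus at most
\[
C\int\mathbf 1\{|m-m_0|>\epsilon/2\}\Im m\,dE\le C'\int|m-m_0|\,dE,
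\]
where the integrals are over a slightly larger compact set. This is $o_P(1)$.
\end{proof}

From now on in this subsection we use orthonormal bases extending $U$ and $Q$. In these bases $X$ is diagonal, $Z$ is still standard Gaussian and independent of $X$, and $M_{al}$ is the $a$-th coordinate of $v_l$. Put $\Gamma_j=t\sqrt{(4-\mu_j^2)_+}$.

\begin{lemma}\label{lem-resolvent}
Let $t\to0$, $\eta\to0$ and $r\eta\to\infty$. Let $S$ consist of a fixed number $q$ of spread indices, distinct with high probability, and let $j$ be one of them. Then at $\zeta=\mu_j+\ii\eta$,
\[
G_{SS}(\zeta)^{-1}=(1+c)(D-\zeta-\ii\Gamma_j)+o_P(t),
\]
where $c=O_P(t)$ is a scalar and $D=\diag(\lambda_a)_{a\in S}+O_P(\sqrt{t/r})$ is real and symmetric.
\end{lemma}
\begin{proof}
Let $z=s_j^2+\ii\sqrt{pr}\,\eta$ and $w=\sqrt z$. By Lemma~\ref{lem-local}, $\operatorname{Re}w$ is of order $\sqrt p$ and $\Im w$ is of order $\sqrt r\eta$, in probability. Let $Y'$ be $Y$ with the rows and columns in $S$ deleted, and let $\mathcal R(w)$ be the resolvent of $\left(\begin{smallmatrix}0&Y'\\Y'^\top&0\end{smallmatrix}\right)$. Put $Z_1=Z_{S,S^c}$ and $Z_2=Z_{S^c,S}$. Two applications of the Schur complement formula give
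\begin{equation}\label{eq-schur}
G_{SS}^{-1}=\frac w{\sqrt{pr}}\big(\beta\alpha_2^{-1}\beta^\top-\alpha_1\big),
\end{equation}
where
\[
\alpha_1=w+tZ_1\mathcal R_{22}Z_1^\top,\qquad\alpha_2=w+tZ_2^\top\mathcal R_{11}Z_2,\qquad\beta=Y_{SS}-tZ_1\mathcal R_{21}Z_2\,.
\]

Define $w_0$ like $w$, with $s_j$ replaced by the $j$-th singular value of $Y'$. Then $w_0$ is independent of $Z_1,Z_2$. Interlacing and \eqref{eq-gaps} give $|w-w_0|=O_P(r^{-1/2})=o_P(\Im w)$. Interlacing also shows that replacing $Y$ by $Y'$ changes $m$ by $O(1/(r\eta))$. Hence $\|\mathcal R(w_0)\|_{\Fop}^2=O_P(1/\eta)$, to which the nonpositive eigenvalues contribute $O_P(1)$.

At $w_0$, each of the three quadratic forms therefore differs from its conditional mean, which is a block trace or zero, by $O_P(\eta^{-1/2})$. By the resolvent identity, moving from $w_0$ to $w$ changes the forms and the traces by $O_P(r^{-1/2}\eta^{-1})$. Both errors are $o_P(\sqrt r)$. Computing the traces, we see that up to errors $o_P(t\sqrt r)$ we may replace $\beta$ by $Y_{SS}$ and $\alpha_1,\alpha_2$ by the scalars
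\[
\bar\alpha_1=w(1+t\sqrt\gamma\,m)-t(d-r)/w,\qquad\bar\alpha_2=w(1+t\sqrt\gamma\,m)-t(n-r)/w\,.
\]
These scalars are $w(1+O_P(t))$, so the replacement changes \eqref{eq-schur} by $o_P(t)$. Since one of $d-r$ and $n-r$ is zero,
\[
\frac{\bar\alpha_1\bar\alpha_2-(1-t)z}{\sqrt{pr}}=t(\zeta+2\sqrt\gamma+2hm)+t^2\big(\sqrt\gamma\,hm^2-(1-\gamma)m\big)=\ii\Gamma_j+o_P(t),
\]
by Lemma~\ref{lem-local}. The claim follows with $1+c=(1-t)w/\bar\alpha_2$ and $D=(\rho^{-2}Y_{SS}Y_{SS}^\top-p-r)/\sqrt{pr}$.
\end{proof}

\begin{lemma}\label{lem-band}
Let $j$ be spread, and let $\omega\to\infty$ satisfy $\eta:=\omega(t+1/r)\to0$. Put $b=\omega(t+\sqrt{t/r})$ and $J=\{l\le r:|\mu_l-\mu_j|\le2b\}$. Then $|J|=O_P(\omega(L+1))$ and $\sum_{l\in J}M_{jl}^2\to1$ in probability.
\end{lemma}
\begin{proof}
Let $\zeta=\mu_j+\ii\eta$. As $b\le2\eta$, we have $|J|\le17r\eta\Im m(\zeta)$, which gives the first claim. Lemma~\ref{lem-resolvent} with $S=\{j\}$ gives $1/G_{jj}=D-\zeta-\xi$ with $\xi=O_P(t)$ and $D-\mu_j=o_P(b)$. Let $\nu$ be the probability measure with Stieltjes transform $G_{jj}$. Splitting a second moment into squared mean and variance,
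\[
\int\frac{(x-D)^2}{|x-\zeta|^2}\,d\nu(x)=|G_{jj}|^2\Big(|\xi|^2+|D-\zeta|^2\frac{\Im\xi}\eta\Big)=O_P(t/\eta)\,.
\]
Thus $\nu(|x-D|>b)=O_P(t\eta/b^2)=O_P(1/\omega)$. The kernel of $YY^\top$ corresponds to a point $x\le-2$, which is not within $2b$ of $\mu_j$ with high probability. The second claim follows.
\end{proof}

We next record the approximate invariance of $M$. Condition on $Y$, fix $O\in O(r)$, and put
\[
X'=(\Id+V(O-\Id)V^\top)^\top X\,(\Id+R(O-\Id)R^\top)\,.
\]
This matrix has the same singular values as $X$, and its overlap matrix is $MO$. The matrices $X$ and $X'$ are Gaussian with covariance $t\Id$ and means $\rho V\Sigma R^\top$ and $\rho VO^\top\Sigma OR^\top$. With $\Delta=\|\Sigma-O^\top\Sigma O\|_{\Fop}/\sqrt t$, it follows that conditionally on $Y$,
\begin{equation}\label{eq-invariance}
d_{\mathrm{TV}}\big((\Lambda,M),(\Lambda,MO)\big)\le\Delta,\qquad\Pb(M\in\mathcal B)^2\le e^{\Delta^2}\,\Pb(MO\in\mathcal B)
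\end{equation}
for every Borel set $\mathcal B$. The second bound is Cauchy--Schwarz applied to the likelihood ratio. If $O$ acts only on the coordinates in a set $J\ni j$, then $\Delta\le2\sqrt{|J|/t}\,\max_{l\in J}|s_l-s_j|$.

\begin{lemma}\label{lem-gaussian}
Let $t\to0$ and $L\to\infty$. Let $S$ consist of a fixed number $q$ of spread indices whose mutual distances exceed $\sqrt L$ with high probability. There is a coupling in which, for $a,j\in S$,
\[
\sqrt L\,M_{aj}=\varsigma_{aj}\xi_{aj}+o_P(1),\qquad\varsigma_{aj}^2=\frac1{\pi\varrho(\mu_j)}\cdot\frac{t\Gamma_j}{(\lambda_a-\mu_j)^2+\Gamma_j^2}\,.
\]
Here the $q^2$ variables $\xi_{aj}$ are i.i.d.\ standard normal and independent of $(S,\Lambda,\Sigma)$.
\end{lemma}
\begin{proof}
For $j\in S$ let $J_j=\{l:|l-j|\le L^{1/4}\}$. With high probability these are disjoint subsets of $[r]$. Let $O$ act on them by independent Haar matrices. By \eqref{eq-gaps}, $\Delta=O_P(L^{-1/8})$. So by \eqref{eq-invariance}, $(S,\Lambda,\Sigma,M)$ and $(S,\Lambda,\Sigma,MO)$ are at total variation distance $o(1)$.

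Fix one of the indices $j$ and write $J=J_j$. Put $\eta=L^{1/16}/r$ and $\eta'=L^{1/8}/r$. Since $\eta'$ and $\sqrt{t/r}$ are $o(t)$, Lemma~\ref{lem-resolvent} gives, at both $\mu_j+\ii\eta$ and $\mu_j+\ii\eta'$,
\[
t\Im G_{SS}=\pi\varrho(\mu_j)\diag(\varsigma_{aj}^2)_{a\in S}+o_P(1)\,.
\]
At most $2r\eta'\Im m(\mu_j+\ii\eta')=O_P(L^{1/8})$ eigenvalues lie within $\eta'$ of $\mu_j$. With high probability their indices all belong to $J$. By \eqref{eq-kernel}, the eigenvalues with indices outside $J$ then contribute $o_P(1)$ to $t\Im G_{SS}$ and to $\Im m$ at $\mu_j+\ii\eta$. Let $(w_l)_{l\in J}$ be the probability vector proportional to $P_\eta(\mu_l-\mu_j)$. We conclude that $\max_lw_l=o_P(1)$ and
\begin{equation}\label{eq-weighted}
L\sum_{l\in J}w_lM_{Sl}M_{Sl}^\top=\diag(\varsigma_{aj}^2)_{a\in S}+o_P(1)\,.
\end{equation}
By the total variation bound, \eqref{eq-weighted} also holds for $MO$.

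We can write $\sqrt L(MO)_{SJ}=\mathsf C^{1/2}\mathsf F$, where $\mathsf C=LM_{SJ}M_{SJ}^\top/|J|$ and $\mathsf F/\sqrt{|J|}$ is a uniform $q\times|J|$ matrix with orthonormal rows. The matrices $\mathsf F$ for different $j$ are independent of each other and of $(S,X,Y)$. The columns $\mathsf F_l$ are exchangeable and $\sum_l\mathsf F_l\mathsf F_l^\top=|J|\Id$. Hence $\sum_lw_l\mathsf F_l\mathsf F_l^\top$ has mean $\Id$ and entrywise variance at most $3\sum_lw_l^2=o_P(1)$. Now \eqref{eq-weighted} for $MO$ forces $\mathsf C=\diag(\varsigma_{aj}^2)_{a\in S}+o_P(1)$. Since $\mathsf F_j$ converges in law to a standard Gaussian vector, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-overlap}]
\emph{Part (a).} Fix $a\le r$ and $6\le j<r$. Let $y$ be row $a$ of $Y$, and let $\sum_l\nu_lf_lw_l^\top$ be the singular value decomposition of the remaining rows. If $v'$ is $v_j$ without its $a$-th coordinate, the eigenvector equation gives
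\[
(\nu_l^2-s_j^2)\langle f_l,v'\rangle=-M_{aj}\nu_l\langle w_l,y\rangle\,.
\]
We use this for $j-5\le l<j$, together with $s_l\ge\nu_l\ge s_{l+1}$, to get
\begin{equation}\label{eq-apriori}
\sqrt L\,|M_{aj}|\le2\delta_{aj}/\chi,\qquad\delta_{aj}:=\sqrt r(\nu_{j-5}-\nu_j)\le\delta_j:=\sqrt r(s_{j-5}-s_{j+1}),
\end{equation}
where $\chi^2=t^{-1}\sum_{l=j-5}^{j-1}\langle w_l,y\rangle^2$. Conditionally on $X$ and the remaining rows, $\delta_{aj}$ is fixed and $\chi^2$ is noncentral chi-square with five degrees of freedom. So the conditional mean of $\chi^{-4}$ is bounded by an absolute constant. Since $\Eb\sum_j\delta_j=O(r)$, part (a) follows.

\emph{Part (b), the diagonal.} Apply Lemma~\ref{lem-gaussian} to one, and then to two, independent uniform indices, and use \eqref{eq-gaps}. It follows that the empirical law of $(\sqrt L|M_{kk}|)_k$ converges in probability to the law of
\[
|\xi|\,\big(\pi\varrho(E)\sqrt{4-E^2}\big)^{-1/2},
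\]
where $\xi\sim\mathcal N(0,1)$ and $E\sim\varrho$ are independent. This law has no atom at zero, which proves the claim about $N$. Its mean is
\[
\sqrt{\frac2\pi}\int_{-2}^2\Big(\frac{\varrho(E)}{\pi\sqrt{4-E^2}}\Big)^{1/2}dE=\pi^{-3/2}\int_{-2}^2\frac{dE}{\sqrt{1+\gamma+\sqrt\gamma E}}=4\pi^{-3/2}
\]
for every $\gamma\in[0,1]$.

To get the asymptotics of $T$, it remains to show that $\sqrt L|M_{jj}|$ is uniformly integrable for uniform $j$. By \eqref{eq-apriori} it suffices to prove this for $\sqrt r(s_j-s_{j+1})$. That is, for every $\omega\to\infty$ with $\omega=o(r)$, the gaps longer than $\omega/\sqrt r$ should have expected total length $o(\sqrt r)$.

Call $x$ isolated if no $s_l$ is closer to it than $\omega/(4\sqrt r)$. At least half of each long gap consists of isolated points. For fixed $|y|<1$, the point $x=\sqrt p+y\sqrt r$ corresponds to $E=2y-\sqrt\gamma(1-y^2)$, which stays in a compact subset of $(-2,2)$. If $x$ is isolated, then no $\mu_l$ is closer to $E$ than $\eta'=(1-|y|)\omega/(4r)$. By \eqref{eq-kernel} with $\eta=\sqrt\omega/r$ and Lemma~\ref{lem-local}, this has probability $o(1)$. The part of $[s_r,s_1]$ with $|y|\ge1$ has expected length $O(1)$. Dominated convergence in $y$ gives the claim.

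\emph{Part (b), the trace.} For constants $A_0,B_0\ge1$, obtain $\widetilde M$ from $M$ by setting the entries with $|a-j|>A_0L$ to zero and clipping the others to $[-B_0/\sqrt L,B_0/\sqrt L]$. By Lemma~\ref{lem-band}, the contribution of the deleted entries to $\limsup_nr^{-1}\Eb\|M-\widetilde M\|_{\Fop}^2$ tends to zero as $A_0\to\infty$. For any constant $D_0$, the columns with $\delta_j>D_0$ contribute $O(1/D_0)$, since every column has norm at most one. By the fourth moment bound following \eqref{eq-apriori}, clipping the other columns contributes $O(A_0D_0^4/B_0^2)$. So this upper limit can be made arbitrarily small.

Replacing $M$ by $\widetilde M$ changes $\tr((\Psi_0M)^2)$ by at most $2\sqrt r\|M-\widetilde M\|_{\Fop}$. Moreover, $r^{-1}\tr((\Psi_0\widetilde M)^2)$ is $O(A_0)$ times the average of the bounded variables $L\psi_a\psi_j\widetilde M_{aj}\widetilde M_{ja}$ over $|a-j|\le A_0L$. To compute the second moment of this average, choose two such pairs independently and uniformly. Lemma~\ref{lem-gaussian} applies to the four indices. The diagonal $\varsigma$'s are bounded away from zero in probability, so the signs pass to the limit. Since the $\xi$'s are independent and symmetric, the second moment tends to zero.

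\emph{Part (c).} Let $j$ be uniform, and take $J$ from Lemma~\ref{lem-band}. With high probability $|J|\le\omega^2$ and $\max_{l\in J}|s_l-s_j|\le\omega^2\sqrt t$. This event depends only on $(Y,j)$, and on it a Haar matrix $O$ acting on $J$ has $\Delta\le2\omega^3$. Let $\mathcal B=\{|M_{jj}|\le x_n,\ \|M_{jJ}\|\ge1/2\}$. A coordinate of a uniform unit vector in $\mathbb R^J$ lies in $[-x,x]$ with probability at most $C\sqrt{|J|}\,x$. Hence $\Pb(MO\in\mathcal B\mid Y,j)\le C\omega x_n$. By \eqref{eq-invariance} and Lemma~\ref{lem-band},
\[
\Pb(|M_{jj}|\le x_n)\le(C\omega x_ne^{4\omega^6})^{1/2}+o(1)\,.
\]
This tends to zero if $\omega$ grows slowly enough.
\end{proof}

\subsection{Proofs of Almost Exact Recovery}\label{sec-almost}

Return to the standard basis. For an independent Haar matrix $H\in O(n)$, the pair $(HU,HV)$ has the same law as $(U,V)$ and the same overlap matrix. We use this pair and condition on $(U,V)$. The objective in \eqref{eq-alg} becomes $\langle\Pi,W^\Psi\rangle/n$, where
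\[
W^\Psi=nHK_\Psi H^\top,\qquad K_\Psi=V\Psi U^\top.
\]
Each $K_\Psi$ is a partial isometry of rank $r$. Also $|\tr K_\Psi|\le T=\tr K_{\Psi_0}$ and $\tr K_{\Psi_0}^2=\tr((\Psi_0M)^2)$. Estimates over $H$ below are uniform in the conditioning.

\begin{lemma}\label{lem-laplace}
Let $\mathsf C,K$ be $n\times n$ matrices, with $\mathsf C=P\mathsf CP$ for an orthogonal projection $P$ of rank $\ell$. Suppose that $\ell/n$ and $\|\mathsf C\|_{\op}\|K\|_{\op}$ are at most $\epsilon$, where $\epsilon$ is below a small absolute constant. Then
\[
\log\Eb e^{\langle\mathsf C,nHKH^\top\rangle}\le\tr\mathsf C\tr K+(1+O(\sqrt\epsilon))\big(\|\mathsf C_{\mathrm s}\|_{\Fop}^2\|K_{\mathrm s}\|_{\Fop}^2+\|\mathsf C_{\mathrm a}\|_{\Fop}^2\|K_{\mathrm a}\|_{\Fop}^2\big).
\]
\end{lemma}
\begin{proof}
By invariance we may regard $\mathsf C$ as an $\ell\times\ell$ matrix and keep only the first $\ell$ rows $\mathsf H$ of $H$. A standard Gaussian $\ell\times n$ matrix factors as $\mathsf G=\mathsf S\mathsf H$, where $\mathsf S=(\mathsf G\mathsf G^\top)^{1/2}$ is independent of $\mathsf H$.

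The map $\mathcal T(\mathsf B)=\Eb[\mathsf S\mathsf B\mathsf S]/n$ is self-adjoint, fixes $\Id$, and commutes with transposition and orthogonal conjugation. It therefore acts as a scalar on traceless symmetric matrices and as a scalar on antisymmetric matrices. Both scalars lie between the means of the smallest and largest eigenvalues of $\mathsf S^2/n$, so they are $1+O(\sqrt\epsilon)$. Put $\mathsf C'=\mathcal T^{-1}\mathsf C$. Then
\[
\Eb[\langle\mathsf C',\mathsf GK\mathsf G^\top\rangle\mid\mathsf H]=\langle\mathsf C,n\mathsf HK\mathsf H^\top\rangle\,.
\]
The variable $\langle\mathsf C',\mathsf GK\mathsf G^\top\rangle$ is a Gaussian quadratic form with matrix $\mathsf Q=\mathsf C'_{\mathrm s}\otimes K_{\mathrm s}+\mathsf C'_{\mathrm a}\otimes K_{\mathrm a}$, and $\|\mathsf Q\|_{\op}=O(\epsilon)$. By Jensen's inequality, the quantity to be bounded is at most $-\frac12\log\det(\Id-2\mathsf Q)\le\tr\mathsf Q+(1+O(\epsilon))\|\mathsf Q\|_{\Fop}^2$.
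\end{proof}

Suppose that $\|K\|_{\op}\le1$ and $\|K\|_{\Fop}^2\le r$, and let $W=nHKH^\top$. For $\theta=o(1)$ and $i\ne j$, the lemma gives
\begin{equation}\label{eq-entry-mgf}
\log\Eb e^{\theta W_{ij}}\le(1+o(1))\theta^2r/2,\qquad\log\Eb e^{\theta(W_{ii}-\tr K)}\le(1+o(1))\theta^2r\,.
\end{equation}
Since $\tau=o(r)$, Chernoff's bound shows that with high probability
\begin{equation}\label{eq-entry}
|W_{ij}-\mathbf 1_{i=j}\tr K|\le3\tau\quad\text{for all }i,j.
\end{equation}

For lower bounds we reveal the rows $H_j$ of $H$ one at a time. Let $P_j$ project onto the orthogonal complement of $H_1,\ldots,H_{j-1}$. Write $H_j=g_j/\|g_j\|$, where $g_j$ is conditionally $\mathcal N(0,P_j)$. Put $n_0=\lfloor n/\log^2n\rfloor$. For a partial isometry $K$ of rank $r$, let $\mathcal E_j$ be the event that \eqref{eq-entry} holds, for all pairs of indices up to $j$, for each of the matrices $K$, $KK^\top$ and $K_{\mathrm s}^2$. This event depends only on $H_1,\ldots,H_j$, and $\Pb(\mathcal E_n)=1-o(1)$.

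\begin{lemma}\label{lem-value}
Fix $\epsilon>0$. With high probability the following hold for all $\Psi\in\mathcal S_r$ simultaneously.
\begin{enumerate}
\item[(a)] For every $\Pi$, we have $\langle\Pi,W^\Psi\rangle\le(n-\ell(\Pi))T+\ell(\Pi)\tau+\epsilon n\tau$.
\item[(b)] If $T\le\tau$, then $\max_\Pi\langle\Pi,W^\Psi\rangle\ge(1-\epsilon)n\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=K_\Psi$ and $W=W^\Psi$, and consider
\[
F_1=\sum_i\Big(|W_{ii}-\tr K|+\max_{j\ne i}(W_{ij}-\tau)_+\Big),\qquad F_2=\max_\Pi\langle\Pi,W\rangle\,.
\]
Both are $4n^{3/2}$-Lipschitz functions of $H$. On either component of $O(n)$, a deviation of $\epsilon n\tau/4$ from the mean has probability at most $2e^{-c\epsilon^2r\log n}=o(2^{-r})$. So it suffices to prove, for each fixed $\Psi$, that $F_1=o_P(n\tau)$ and, when $T\le\tau$, that $F_2\ge(1-o_P(1))n\tau$.

By \eqref{eq-entry-mgf}, $\Eb|W_{ii}-\tr K|=O(\sqrt r)$. With $\theta=\tau/r$ the same bound gives
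\[
\Eb\max_{j\ne i}(W_{ij}-\tau)_+\le\theta^{-1}\log\Big(1+\sum_{j\ne i}\Eb e^{\theta(W_{ij}-\tau)}\Big)=\theta^{-1}o(\log n)=o(\tau)\,.
\]
This settles $F_1$.

For $F_2$, fix a small $\delta>0$ and call $(i,j)$ an edge if $W_{ij}\ge(1-\delta)\tau$. Let $n_0<j\le2n_0$, and condition on earlier rows satisfying $\mathcal E_{j-1}$. For $i\le n_0$ we have $W_{ij}=(\sqrt n/\|g_j\|)\langle a_i,g_j\rangle$, where $a_i=\sqrt nP_jK^\top H_i$. Furthermore,
\[
\langle a_i,a_{i'}\rangle=nH_i^\top KK^\top H_{i'}-\frac1n\sum_{l<j}W_{il}W_{i'l}=r(\mathbf 1_{i=i'}+o(1))\,.
\]
The Sudakov--Fernique inequality and Gaussian concentration give $\max_{i\le n_0}W_{ij}\ge(1-o_P(1))\tau$. Multiplying the conditional probabilities over $j$, we obtain $\delta_n\to0$ such that
\[
\Pb\big(\mathcal E_n,\text{ and }[n_0]\times(n_0,2n_0]\text{ contains no edge}\big)\le\delta_n^{n_0}.
\]
By exchangeability this holds for every pair of disjoint sets of size $n_0$.

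If two disjoint sets of size $\lfloor\delta n\rfloor$ have no edge from the first to the second, they contain $\binom{\lfloor\delta n\rfloor}{n_0}^2$ such pairs. By Markov's inequality, this happens together with $\mathcal E_n$ with probability at most $(2/\delta)^{2n_0}\delta_n^{n_0}=o(1)$. Otherwise a maximal matching of edges leaves at most $2\delta n$ rows unmatched. Complete it to a permutation. All entries of $W$ are at least $-4\tau$ on $\mathcal E_n$, so $F_2\ge(1-O(\delta))n\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-almost}]
In case (i), \eqref{eq-T} gives $T\ge(1+c)\tau$ with high probability, for some $c>0$. The optimal value is at least $\langle\Id,W^{\Psi_0}\rangle=nT$. By Lemma~\ref{lem-value}(a), every optimal $\Pi$ satisfies $\ell(\Pi)(T-\tau)\le o_P(n\tau)$, so $\ell(\Pi)=o_P(n)$.

In case (ii), $T\le(1-c)\tau$ with high probability. The two parts of Lemma~\ref{lem-value} give $(n-\ell(\widehat\Pi(\Psi)))(\tau-T)\le o_P(n\tau)$ uniformly in $\Psi$. This is the claim.
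\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-distance}, almost exact recovery]
We have $\widetilde A=(\Id-\mathbf F)XX^\top(\Id-\mathbf F)$, and likewise for $\widetilde B$. Let $\bar e_i=(\Id-\mathbf F)e_i$. The vectors $f_i=\bar e_i+\bar e_n/(\sqrt n-1)$, $i<n$, form an orthonormal basis of $\mathbf 1^\perp$. In this basis $(\widetilde A,\widetilde B)$ is a dot-product model with $n-1$ points, so Proposition~\ref{prop-overlap} applies.

Take $H$ to be Haar on $O(\mathbf 1^\perp)$, and let $W=(n-1)HKH^\top$, viewed as an $n\times n$ matrix. Lemma~\ref{lem-laplace} applies to $(\Id-\mathbf F)\mathsf C(\Id-\mathbf F)$. This adds at most $|\theta\tr K|/n\le|\theta|$ to the bounds \eqref{eq-entry-mgf}. Hence \eqref{eq-entry} and Lemma~\ref{lem-value}(a) remain valid. If $\tr K=O(\tau)$, then \eqref{eq-entry} gives
\begin{equation}\label{eq-transfer}
f_i^\top Wf_j=W_{ij}+O(\tau/\sqrt n)\quad\text{for all }i,j<n.
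\end{equation}
The matrix on the left is of the type already treated, so the lower bound on $F_2$ transfers to $W$. Finally $\langle\Id,W^{\Psi_0}\rangle=(n-1)T=nT-o(n\tau)$, and the preceding proof applies.
\end{proof}

\subsection{Proofs of Exact Recovery}\label{sec-exact}

A wrong permutation may gain by reversing the signs $\psi_k$ for which $M_{kk}$ is very small. For permutations that move few points, the estimate $N=o_P(r)$ is too weak to exclude this. The next lemma controls $N$ at all scales.

\begin{lemma}\label{lem-small}
Uniformly in $t\in(0,1)$, with high probability $N(x)\le66+(\log n)^{0.4}\,r\sqrt n\,x$ for all $x\ge0$.
\end{lemma}
\begin{proof}
\emph{Step 1: a good event.} Write $|Y|=V\Sigma V^\top$, and let $\mathcal G(\kappa)$ be the event that
\[
\|(X-\rho Y)R\|_{\op}\le\kappa\sqrt{tn}\quad\text{and}\quad\max_k\|(|Y|-s_k)u_k\|\le\kappa\sqrt{tn}\,.
\]
We claim that $\Pb(\mathcal G(\kappa_0))=1-o(1)$ for an absolute constant $\kappa_0\ge1$. The first condition concerns an $n\times r$ Gaussian matrix. For the second, if $d\le4n$ we use
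\[
(|Y|^2-\Lambda_{kk}^2)u_k=Y(Y-X)^\top u_k+\Lambda_{kk}(Y-X)Qe_k\,.
\]
Multiplying by $(|Y|+\Lambda_{kk})^{-1}$ and applying Weyl's inequality gives $\|(|Y|-s_k)u_k\|\le3\|Y-X\|_{\op}$. This is $O(\sqrt{tn})$ with high probability. If $d>4n$ we use instead
\[
\|(|Y|-s_k)u_k\|\le\|(|Y|^2-s_k^2)u_k\|/s_r\le2\|YY^\top-XX^\top\|_{\op}/s_r\,.
\]
The matrix $YY^\top-XX^\top$ is the symmetric part of $(Y-X)(Y+X)^\top$, whose two factors are independent and Gaussian. With high probability its norm is $O(\sqrt{tnd})$ and $s_r\ge\sqrt d/3$. The claim follows.

\emph{Step 2: one small entry.} Fix a set $S$ of three indices, $k\in S$, and $x\le n^{-1/2}$. Let $\mathcal C(\beta)$ be the event that $|M_{ab}|\le\beta$ for all distinct $a,b\in S$. Let $\mathcal B$ be any event determined by $X$ and $(v_a)_{a\in S\setminus\{k\}}$. We show that for fixed $\kappa\ge1$, $\beta\le1/2$ and large $n$,
\begin{equation}\label{eq-one-small}
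\Pb\big(|M_{kk}|\le x,\,\mathcal B,\,\mathcal G(\kappa),\,\mathcal C(\beta)\big)\le C_\kappa\sqrt n\,x\;\Pb\big(\mathcal B,\,\mathcal G(2\kappa),\,\mathcal C(\beta+n^{-1/2})\big).
\end{equation}

Condition on $X$, $\Sigma$ and the two vectors $v_a$. Relative to the uniform measure on the remaining columns of $V$ and on $R$, the conditional density is proportional to $\exp(\rho\langle X,Y\rangle/t)$. Let $u$ be the normalized projection of $u_k$ onto the orthogonal complement of the two $v_a$. With $v=v_k$, write
\[
u=v\sin\varphi+e\cos\varphi,\qquad|\varphi|<\pi/2,\quad e\perp v,\quad\|e\|=1\,.
\]
On $\mathcal C(\beta)$ the projection of $u_k$ has norm at least $1/\sqrt2$. So the event on the left of \eqref{eq-one-small}, which we call $\mathcal A$, implies $|\varphi|\le2x$.

Put $\Omega=ev^\top-ve^\top$, $b=V^\top e$ and $\Xi=be_k^\top-e_kb^\top$. Define the flow
\[
\Theta_\theta(V,R)=\big(\exp(\theta\Omega)V,\ R\exp(\theta\Xi)\big)\,.
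\]
Under the uniform measure, $\varphi$ has density proportional to $\cos^{n-4}\varphi$ and is independent of $V_0=\exp(-\varphi\Omega)V$ and $R$. As long as $|\varphi+\theta|<\pi/2$, the flow adds $\theta$ to $\varphi$, fixes $V_0$, and multiplies $R$ by an orthogonal matrix depending only on $b=V_0^\top u$. It therefore preserves $d\varphi\,dV_0\,dR$. The conditional density for this measure is proportional to
\[
f=\exp(\rho\langle X,Y\rangle/t)\cos^{n-4}\varphi\,.
\]

Let $Y_\theta=\exp(\theta\Omega)V\Sigma\exp(-\theta\Xi)R^\top$ be the image of $Y$, and let
\[
y=(s_k-|Y|)e=(s_k-|Y|)u/\cos\varphi\,.
\]
The projection defining $u$ commutes with $|Y|$, so $\|y\|\le2\kappa\sqrt{tn}$ on $\mathcal A$. Differentiation gives
\[
\partial_\theta Y_\theta\big|_{\theta=0}=y(Re_k)^\top+v(RV^\top y)^\top,\qquad\partial_\theta|Y_\theta|\,\big|_{\theta=0}=yv^\top+vy^\top.
\]
Since $\|\Omega\|_{\op},\|\Xi\|_{\op}\le1$, it follows that for all $\theta$ both first derivatives have nuclear norm at most $2\|y\|$, and $\|\partial_\theta^2Y_\theta\|_*\le4\|y\|$. Also $Y_\theta=Y_\theta RR^\top$ and $\langle Y,Y_\theta-Y\rangle=-\frac12\|Y_\theta-Y\|_{\Fop}^2$. Splitting $X=\rho Y+(X-\rho Y)$, we get on $\mathcal A$
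\[
\langle X,Y_\theta+Y_{-\theta}-2Y\rangle\ge-4\theta^2\big(\|y\|^2+\|y\|\,\|(X-\rho Y)R\|_{\op}\big)\ge-24\kappa^2\theta^2tn\,.
\]

Let $0\le\theta\le n^{-1/2}$. The cosine factors are then bounded below, and the inequality of arithmetic and geometric means yields $f\le C_\kappa(f\circ\Theta_\theta+f\circ\Theta_{-\theta})$ on $\mathcal A$. The derivative bounds also show that
\[
\Theta_{\pm\theta}\mathcal A\subset\{|\varphi\mp\theta|\le2x\}\cap\mathcal B\cap\mathcal G(2\kappa)\cap\mathcal C(\beta+n^{-1/2})\,.
\]
Integrating over $\mathcal A$ and averaging over $\theta\in[0,n^{-1/2}]$ proves \eqref{eq-one-small}.

\emph{Step 3: counting.} Three applications of \eqref{eq-one-small} give
\[
\Pb\big(\max_{k\in S}|M_{kk}|\le x,\ \mathcal G(\kappa_0),\ \mathcal C(1/4)\big)\le(C\sqrt n\,x)^3,
\]
and this is trivial for $x>n^{-1/2}$. Rows and columns of $M$ have norm at most one. So each $a$ has at most $32$ indices $b$ with $|M_{ab}|\vee|M_{ba}|>1/4$. Summing over ordered triples, we get
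\[
\Eb\big[(N(x)-66)_+^3\,\mathbf 1_{\mathcal G(\kappa_0)}\big]\le(Cr\sqrt n\,x)^3.
\]
For each $x$, on $\mathcal G(\kappa_0)$ the bound $N(x)\le66+\frac12(\log n)^{0.4}r\sqrt n\,x$ therefore fails with probability $O((\log n)^{-1.2})$. Take a union bound over the $O(\log n)$ dyadic values of $x$ in $[n^{-3},1]$. The remaining values are covered because $N$ is monotone and integer-valued.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(i)]
By Theorem~\ref{thm-almost} there is $\epsilon_n\to0$ such that with high probability every optimal permutation moves at most $\epsilon_nn$ points. Write $K=K_{\Psi_0}$, $W=W^{\Psi_0}$, and
\[
r_*=r+|\tr K^2|=2\max\{\|K_{\mathrm s}\|_{\Fop}^2,\|K_{\mathrm a}\|_{\Fop}^2\}\le2r\,.
\]
There are $\delta\in(0,1)$ and $\omega\to\infty$, with $16\omega\le\epsilon_n^{-1/2}$ and $\omega\sqrt{\log n/r}\to0$, such that with high probability
\begin{equation}\label{eq-conditions}
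T\ge2(1+\delta)\sqrt{r_*\log n},\qquad\omega\sqrt{\frac{\log n}r}\;N\Big(\sqrt{\frac{\epsilon_n\log n}r}\Big)=o(T)\,.
\end{equation}
Indeed, for $0<s_*<4/\pi^3$ this follows from Proposition~\ref{prop-overlap}(b). For $s_*=0$ it follows from $T/\tau\to\infty$ and $N\le r$. Condition on $(U,V)$ satisfying \eqref{eq-conditions} and Lemma~\ref{lem-small}.

Fix $\Pi$ with $2\le\ell=\ell(\Pi)\le\epsilon_nn$. For $D\subset[r]$ put $K_D=\sum_{k\in D}\psi_kv_ku_k^\top$. Reversing the signs in $D$ turns $K$ into $K-2K_D$. Hence
\begin{equation}\label{eq-split}
\max_\Psi\langle\Pi,W^\Psi\rangle-nT=\langle\Pi-\Id,W\rangle+2\Upsilon,\qquad\Upsilon=\max_D\big(-\langle\Pi,nHK_DH^\top\rangle\big).
\end{equation}
The matrix $\Pi-\Id$ is supported on $\ell$ coordinates. It has trace $-\ell$ and squared Frobenius norm $2\ell$. Lemma~\ref{lem-laplace} with $\mathsf C=\theta(\Pi-\Id)$ and $\theta=\sqrt{\log n/r_*}$ gives
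\begin{equation}\label{eq-main-term}
\Pb\big(\langle\Pi-\Id,W\rangle\ge-\delta\ell T/4\big)\le\exp\big(-(1-\delta/4)\theta\ell T+(1+o(1))\theta^2\ell r_*\big)\le n^{-(1+\delta/2)\ell}.
\end{equation}

To bound $\Upsilon$ we take instead $\theta=\max\{\omega\sqrt{\log n/r},\,c/\sqrt\ell\}$, with $c$ a small constant. Note that $\tr K_D=\sum_{k\in D}|M_{kk}|$ and $\|K_D\|_{\Fop}^2=|D|$. Lemma~\ref{lem-laplace} with $\mathsf C=\theta(\Id-\Pi)$ gives
\[
\Eb e^{\theta\Upsilon}\le\sum_De^{4\theta^2\ell|D|-\theta(n-\ell)\tr K_D}\le\prod_k\big(1+e^{4\theta^2\ell-\theta n|M_{kk}|/2}\big).
\]
Separating the indices with $|M_{kk}|\le16\theta\ell/n$, we obtain
\begin{equation}\label{eq-gain}
\log\Eb e^{\theta\Upsilon}\le4\theta^2\ell\,N(16\theta\ell/n)+\sum_ke^{-\theta n|M_{kk}|/4}.
\end{equation}

We check that both terms are $o(\theta\ell T)$, uniformly in $\Pi$. By Lemma~\ref{lem-small}, the second is at most $66+4(\log n)^{0.4}r/(\theta\sqrt n)$. This is $o(\theta\ell T)$ because $\theta^2\ell\ge c^2$, $r\le n$ and $T\ge\tau$. For the first term we need $\theta N(16\theta\ell/n)=o(T)$. If $\theta=c/\sqrt\ell$, Lemma~\ref{lem-small} bounds the left side by $O((\log n)^{0.4}\sqrt r)=o(T)$. Otherwise the bound follows from \eqref{eq-conditions}, since $16\omega\ell/n\le\sqrt{\epsilon_n}$.

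As $\theta T\ge\omega\log n$, Markov's inequality now gives $\Pb(\Upsilon\ge\delta\ell T/16)\le n^{-2\ell}$. At most $n^\ell$ permutations move $\ell$ points. Together with \eqref{eq-main-term}, a union bound shows that with high probability \eqref{eq-split} is negative for all $\Pi$ with $2\le\ell(\Pi)\le\epsilon_nn$. So the identity is the only optimal permutation.
\end{proof}

For the converse we find a transposition that improves on the identity.

\begin{lemma}\label{lem-transposition}
Fix $0<\epsilon<0.1$ and put $x=\sqrt{r\log n}$. Let $K$ be a partial isometry of rank $r$ with $0\le\tr K\le(2-4\epsilon)x$ and $\tr K^2=o(r)$, and let $W=nHKH^\top$. With high probability there are $i\ne j$ such that $W_{ij}+W_{ji}-W_{ii}-W_{jj}\ge\epsilon x$.
\end{lemma}
\begin{proof}
We reveal rows as in Subsection~\ref{sec-almost}. For $i<j\le2n_0$, put $\mathsf Q_j=P_jK_{\mathrm s}P_j$ and $a_{ij}=2\sqrt nP_jK_{\mathrm s}H_i$. We have $\|K_{\mathrm s}\|_{\Fop}^2=(1+o(1))r/2$. Expanding $P_j=\Id-\sum_{l<j}H_lH_l^\top$ shows that on $\mathcal E_{j-1}$,
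\[
\tr\mathsf Q_j=\tr K+o(x),\qquad2\|\mathsf Q_j\|_{\Fop}^2=(1+o(1))r,\qquad\langle a_{ij},a_{i'j}\rangle=2r(\mathbf 1_{i=i'}+o(1))\,.
\]

Let $\xi$ be a centered polynomial of degree two in a standard Gaussian vector. Suppose that its quadratic part has bounded operator norm and that its variance is $(v+o(1))r$. Diagonalizing gives $\log\Eb e^{\theta\xi}=(v+o(1))\theta^2r/2$ for $\theta=o(1)$. Since $x=o(r)$, the G\"artner--Ellis theorem gives, for fixed $y>0$,
\begin{equation}\label{eq-moderate}
\Pb\big(\xi\ge(y+o(1))x\big)=n^{-y^2/(2v)+o(1)}.
\end{equation}

Call $i\le n_0$ low if $g_i^\top\mathsf Q_ig_i\le\tr K-x$. On $\mathcal E_{i-1}$ this has conditional probability $n^{-1/2+o(1)}$, by \eqref{eq-moderate} with $v=y=1$. By comparison with a binomial variable, with high probability there are at least $\lceil n^{1/2-\epsilon}\rceil$ low indices. Let $I$ consist of the first $\lceil n^{1/2-\epsilon}\rceil$ of them.

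For $i\in I$ and $n_0<j\le2n_0$ define
\[
\mathcal A_{ij}=\big\{\langle a_{ij},g_j\rangle-g_j^\top\mathsf Q_jg_j+\tr K\ge3(1-\epsilon)x\big\}.
\]
Condition on $g_1,\ldots,g_{j-1}$ satisfying $\mathcal E_{j-1}$. The variable in this event has $v=3$, and the sum of two such variables with $i\ne i'$ has $v=8$. Therefore
\[
\Pb(\mathcal A_{ij})=n^{-\frac32(1-\epsilon)^2+o(1)},\qquad\Pb(\mathcal A_{ij}\cap\mathcal A_{i'j})\le n^{-\frac94(1-\epsilon)^2+o(1)}.
\]
Since $\frac34(1-\epsilon)^2>\frac12$, the pair terms in Bonferroni's inequality are negligible. We get $\Pb(\bigcup_{i\in I}\mathcal A_{ij})\ge n^{-1+\epsilon}$. There are $n_0$ values of $j$, so with high probability some $\mathcal A_{ij}$ occurs.

Finally,
\[
W_{jj}=\frac n{\|g_j\|^2}\,g_j^\top\mathsf Q_jg_j,\qquad W_{ij}+W_{ji}=\frac{\sqrt n}{\|g_j\|}\langle a_{ij},g_j\rangle\,.
\]
With high probability $\|g_j\|^2=(1+o(1))n$ for all $j\le2n_0$, and all entries of $W$ are $O(x)$. For the pair found above,
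\[
W_{ij}+W_{ji}-W_{ii}-W_{jj}\ge(4-3\epsilon-o(1))x-2\tr K\ge\epsilon x\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(ii)]
If $s_*=\infty$, apply Theorem~\ref{thm-almost}(ii). If $4/\pi^3<s_*<\infty$, Proposition~\ref{prop-overlap}(b) shows that with high probability $K_{\Psi_0}$ satisfies the assumptions of Lemma~\ref{lem-transposition} for some $\epsilon>0$. Some transposition $\Pi$ then has $\langle\Pi,W^{\Psi_0}\rangle>nT=\max_\Psi\langle\Id,W^\Psi\rangle$. Hence the identity is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-distance}, exact recovery]
Lemma~\ref{lem-small} concerns only $M$, so it applies in the basis $(f_i)$ of $\mathbf 1^\perp$. The matrix $\Pi-\Id$ is supported on the vectors of sum zero that vanish at the fixed points of $\Pi$. These form a subspace of $\mathbf 1^\perp$ of dimension less than $\ell(\Pi)$. Lemma~\ref{lem-laplace} therefore applies to $\Pi-\Id$ unchanged, and so does the proof of Theorem~\ref{thm-exact}(i), with the scaling factor $n$ replaced by $n-1$. For the converse, the case $s_*=\infty$ again follows from almost exact recovery failing. For $s_*<\infty$, apply Lemma~\ref{lem-transposition} to the matrix $(f_i^\top Wf_j)_{i,j<n}$. Its margin $\epsilon x$ exceeds the error in \eqref{eq-transfer}, so the same transposition improves on the identity for $W$.
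\end{proof}

\end{document}
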